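# The Densest Hemisphere Problem: Hardness Near One Half and an Output-Sensitive Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given n points on the unit sphere of d-dimensional space, a densest hemisphere is one that contains as many of them as possible. Johnson and Preparata showed that the associated decision problem is NP-complete, and that O(n^{d−1} log n) operations suffice when d is fixed. We strengthen both results.

(i) Let d be part of the input, and let the coordinates be rationals of polynomial length. For every ε > 0, it is NP-hard to tell whether some hemisphere contains (1−o(1))n points or none contains more than n/2 + n^ε.

(ii) Let d be fixed, and suppose a densest hemisphere misses k points. A randomized algorithm with error probability at most 1/10 finds one in O(n log n + k³ log k) expected operations when d = 4. For every d ≥ 4, it takes O(k^{d−1} log k) expected operations provided that k ≥ n^{1/3+ε}.

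## 1. Introduction

Let K be a set of n points on a sphere centered at the origin of ℝ^d. Every hyperplane through the origin has at least half of K on one of its closed sides. We are concerned with the cost of doing better than this, and with the cost of finding the best side of all. The problem was studied by Johnson and Preparata [1], who traced it to a question about voters' preferences. It also arises in statistics as the computation of Tukey depth, and in learning theory as the search for the most accurate linear classifier.

As in [1], we take K to be a set of n nonzero vectors of ℚ^d and distinguish two versions.

**CLOSED HEMISPHERE:** Choose x ≠ 0 to maximize the number of P ∈ K with P·x ≥ 0.

**OPEN HEMISPHERE:** Choose x to maximize the number of P ∈ K with P·x > 0.

It is shown in [1] that both are NP-complete as feasibility questions, and that both can be solved with O(n^{d−1} log n) operations for fixed d ≥ 2.

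Consider first the case of arbitrary d. If x ≠ 0 is orthogonal to d−1 points of K, then x or −x gives a closed hemisphere with at least (n+d−1)/2 points. Gale [2] constructed sets for which this bound, rounded up, is the optimum. Our first result (Section 2) says that, unless P = NP, no polynomial algorithm can always improve on this procedure by n^ε points, even when almost all of K lies in one hemisphere.

**Theorem 1.** *Fix 0 < ε < 1 and c > 0. There is a deterministic polynomial time transformation of Boolean formulas into sets K of n vectors of ℚ^d, no two proportional, with the following properties.*

*(a) If the formula is satisfiable, some open hemisphere contains at least n − n/(log n)^c points of K.*

*(b) If it is not, every closed hemisphere contains at most n/2 + n^ε points of K.*

*Here d ≤ n^ε, and the coordinates have polynomially many bits. Alternatively, d may be prescribed as any polynomial time computable function of n with n^ε ≤ d ≤ n. The bound in (b) is then (n+d−1)/2 + n^ε.*

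In particular, the excess of the optimum over n/2 is NP-hard to approximate within a factor n^{1−ε}, for every ε > 0.

Hardness of approximation within a constant factor goes back to Amaldi and Kann [3]. The closest earlier results are those of Guruswami and Raghavendra [4] and of Feldman, Gopalan, Khot and Ponnuswami [5]. They show that it is NP-hard to distinguish (1−δ)n from (1/2+δ)n for constant δ > 0. Assuming that NP has no quasi-polynomial algorithms, [5] reaches δ = 2^{−Ω(√log n)}, which still leaves an excess of n^{1−o(1)} points. Daniely [6] rules out an advantage inverse polynomial in d, even for improper learning, under an assumption about random XOR formulas.

For fixed d ≥ 3, the construction of hyperplane arrangements [7] lowers the bound of [1] to O(n^{d−1}), and there is evidence that this exponent is right in the worst case [8]. Our second result (Sections 3 and 4) shows that, over a wide range, n can be replaced by the number of points left out. We count operations on a random access machine with unit cost for arithmetic and for random choices.

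**Theorem 2.** *Fix d ≥ 3 and ε > 0. For either HEMISPHERE problem, let k be the number of points outside a densest hemisphere, or 2 if that number is smaller. There is a randomized algorithm, which is not told k, that returns a densest hemisphere with probability at least 9/10. Its expected number of operations is*

$$O\Big(k^{d-1}\log k\;+\;n^{1+\varepsilon}\;+\;n^{\varepsilon}\,(nk^{d-2})^{1-1/\lceil d/2\rceil}\Big).$$

*For d ≤ 4 the bound can be taken to be O(n log n + k^{d−1} log k). For d ≥ 4 and k ≥ n^{1/3+ε}, it is O(k^{d−1} log k).*

The best earlier bounds in terms of k that we know come from linear programming with violations; see [11] for their application to depth. Matoušek's method [9] examines O(k^d) bases and takes time O(nk^d). Data structures reduce the cost of a basis, but not the number of bases. Chan [10] obtained O((n+k²) log n) for d = 3, and O(n + k^{11/4}n^{1/4}) up to logarithmic factors for d = 4. The gain in Theorem 2 is thus for d ≥ 4. Unlike ours, those algorithms never err.

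## 2. NP-hardness of exceeding one half

We start from the following problem.

**LABEL COVER**

*Given:* a bipartite multigraph (U, V, E), an alphabet Σ, and a partial map π_e from Σ to Σ for each edge e = (u,v).

*Question:* what is the largest fraction of edges with π_e(label of u) = label of v, over all labelings of the vertices?

Call this fraction the *value*, and let s = |U|+|V|+|E|+|Σ|. We may assume that s is larger than any given constant. Two known results are needed.

**Fact A** (Dinur and Steurer [12, Corollary 1.4], building on [13]). For every constant c′, it is NP-hard to distinguish value 1 from value at most 1/g, where g = ⌊(log s)^{c′}⌋.

**Fact B** (Guruswami, Umans and Vadhan [14]). There is an absolute constant a such that, for all integers A ≥ 4 and w ≥ 1, there is a polynomial time computable map

Ext: {0,1}^{Aw} × {1,…,Y} → {0,1}^{2w}, with Y ≤ (Aw)^a,

that has the following property. If ξ is uniform on a set of at least 2^{4w} strings, and y is uniform and independent of ξ, then Ext(ξ,y) is within statistical distance 1/4 of uniform.

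The construction has three stages. The first turns labels into linear forms, in the manner of Arora, Babai, Stern and Sweedyk [15]. The second collects the forms into groups; this use of extractors follows Zuckerman [16]. The third turns each group into two points. Combining many equations into one is used in [5, 17], and replacing an equation by two inequalities in [4, 5]. We choose the coefficients after Gale's alternating moment curve [2]. An argument like Descartes' rule of signs then bounds the number of accidental cancellations independently of n.

**The forms.** Take a variable x₀, and a variable x_{u,α} for each vertex u ∈ U ∪ V and each α ∈ Σ. The *mandatory* forms are

$$\sum_{\beta}x_{v,\beta}-x_0\quad(v\in V),\qquad\quad \sum_{\alpha:\ \pi_e(\alpha)=\beta}x_{u,\alpha}-x_{v,\beta}\quad(e=(u,v)\in E,\ \beta\in\Sigma).$$

The *optional* forms consist of one copy of x_{u,α} for each edge (u,v) and each α. List all the forms as ℓ₁,…,ℓ_m.

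Let Q = 2^w be the least power of two with Q ≥ 3s². Then m ≤ Q, and there are at most Q−2 variables. For any d ≥ Q, add unused variables and name the whole list x₀, x₁,…,x_{d−1}, with the last two unused. Put z = g|E|, so that 2 ≤ z ≤ Q.

**The groups.** Identify 1,…,m with distinct elements of the field 𝔽_Q, and read the output of Ext as a pair (α,β) ∈ 𝔽_Q². Let A = ⌈6/ε⌉, and fix a set Θ ⊂ 𝔽_Q of size t = ⌈2Q/z⌉.

For each ξ ∈ {0,1}^{Aw} and δ ∈ 𝔽_Q we form one group. It consists of the indices of all mandatory forms, together with those indices that can be written as

α + βτ + δ, with τ ∈ Θ and (α,β) = Ext(ξ,y) for some y.

This gives N = Q^{A+1} groups S₁,…,S_N ⊂ {1,…,m}.

**The points.** Let n = 2N, T = d+m, and λ = 8s²T². For 1 ≤ j ≤ n, define P_j by

$$P_j\cdot x\;=\;x_0+(-1)^j\Big(\sum_{r\in S_{\lceil j/2\rceil}}\lambda^{jr}\,\ell_r(x)\;+\;\sum_{r=1}^{d-1}\lambda^{-jr}\,x_r\Big).\tag{1}$$

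Let K = {P₁,…,P_n}, and call P_{2i−1}, P_{2i} the i-th *pair*. We take d = Q, or else the prescribed value, which is admissible because n^ε ≥ Q⁶. The construction takes polynomial time. The last two coordinates of P_j have ratio λ^j, so no two points are proportional.

Suppose first that the value is 1. Set x₀ = 1, let the x_{u,α} be the 0–1 indicators of a labeling that satisfies every edge, and set the unused variables to 0. All mandatory forms vanish, and exactly |E| optional forms do not.

For fixed ξ, a given optional index enters the group for at most Yt ≤ 3YQ/z values of δ. Hence the fraction of groups containing a nonvanishing form is at most |E|·3Y/z = 3Y/g. For each of the other groups, both points of its pair satisfy

P_j·x ≥ 1 − Σ_{r≥1} λ^{−jr} > 0.

Now Y = O((log s)^a) and log n = O(log s). Taking c′ = c+a+1 in Fact A therefore gives 3Y/g ≤ (log n)^{−c}, which proves (a).

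Now suppose that the value is at most 1/g, and fix any x ≠ 0. We derive (b) from six claims. When x₀ > 0, call a form *large* if its absolute value at x exceeds θx₀, where θ = 1/(8s²).

**Claim 1.** *If x₀ > 0 and no mandatory form is large, then at least z optional forms are large.*

Scale x so that x₀ = 1. For v ∈ V we have Σ_β x_{v,β} ≥ 1/2, so some label β_v has x_{v,β_v} ≥ 1/(2s). For u ∈ U, let L_u = {α : |x_{u,α}| > θ}.

If e = (u,v) is an edge, the variables x_{u,α} with π_e(α) = β_v have sum at least 1/(2s) − θ ≥ 1/(4s). One of them is at least 1/(4s²), so its label lies in L_u.

Give each v the label β_v, and each non-isolated u a random label from L_u. The edge (u,v) is satisfied with probability at least 1/|L_u|. By convexity,

$$\frac1g\;\ge\;\frac1{|E|}\sum_{(u,v)\in E}\frac1{|L_u|}\;\ge\;\frac{|E|}{\sum_{(u,v)\in E}|L_u|}.$$

The last denominator is the number of large optional forms. □

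**Claim 2.** *If x₀ > 0, then fewer than Q⁵ groups contain no large form.*

Every group contains all the mandatory forms. By Claim 1 we may therefore assume that the set Z of indices of large forms has at least z elements.

Fix δ. For uniform (α,β), the t elements α+βτ+δ are uniform and pairwise independent. The number of them in Z has mean t|Z|/Q ≥ 2, and variance at most its mean. By Chebyshev's inequality, this number is positive for at least half of the pairs (α,β). By Fact B, fewer than 2^{4w} = Q⁴ strings ξ avoid these pairs for every y. Summing over δ proves the claim. □

To treat the terms of (1) alike, put c₀ = x₀, c_{−r} = x_r for 1 ≤ r < d, and c_r = ℓ_r(x) for 1 ≤ r ≤ m. Let

I_i = {−(d−1),…,−1,0} ∪ S_i.

Then P_j·x is a sum of at most T terms ±c_r λ^{jr}, with r ∈ I_{⌈j/2⌉}. The sign is + for r = 0, and (−1)^j otherwise. Since x ≠ 0, some term is nonzero.

If P_j·x ≥ 0, the positive terms add up to at least the absolute value of any single term. So the largest positive term is at least 1/T times the absolute value of every term. Call its index the *leader* of j, breaking ties arbitrarily.

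**Claim 3.** *Let j < j′ have leaders r and r′. If r ∈ I_{⌈j′/2⌉} and r′ ∈ I_{⌈j/2⌉}, then r ≤ r′.*

We have

$$T|c_r|\lambda^{jr}\ge|c_{r'}|\lambda^{jr'}\qquad\text{and}\qquad T|c_{r'}|\lambda^{j'r'}\ge|c_r|\lambda^{j'r}.$$

Both c_r and c_{r′} are nonzero, so multiplication gives T²λ^{(j′−j)(r′−r)} ≥ 1. Since λ > T², this forces r′ ≥ r. □

Call the i-th pair *full* if both of its points have P·x ≥ 0. In that case let a_i and b_i be the leaders of 2i−1 and 2i.

**Claim 4.** *Fewer than Q⁵ full pairs have a_i = 0 or b_i = 0.*

If 0 is the leader of j, then x₀ > 0, and each r ∈ S_{⌈j/2⌉} satisfies |ℓ_r(x)| ≤ Tx₀/λ^{jr} ≤ θx₀. Thus the group contains no large form, and Claim 2 applies. □

Call the remaining full pairs *ordinary*. For an ordinary pair, the signs in (1) and Claim 3 give

$$c_{a_i}<0<c_{b_i}\qquad\text{and}\qquad a_i<b_i.\tag{2}$$

**Claim 5.** *At most (d−1)/2 ordinary pairs have b_i < 0.*

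Negative indices belong to every I_i. If i < i′ are two such pairs, Claim 3 therefore gives b_i ≤ a_{i′}, and the signs in (2) exclude equality. So all the leaders of these pairs are distinct. There are only d−1 negative indices. □

**Claim 6.** *At most m² ordinary pairs have b_i > 0.*

Give such a pair the tag (max(a_i,0), b_i). There are at most m² tags. Suppose that i < i′ have the same tag. Then b_i = b_{i′} ∈ I_{i′}. Also a_{i′} ∈ I_i, since a_{i′} is negative or equals a_i. Claim 3 and (2) now give b_i ≤ a_{i′} < b_{i′} = b_i, a contradiction. □

A pair that is not full has at most one point in the closed hemisphere of x. By Claims 4, 5 and 6, this hemisphere contains at most

n/2 + (d−1)/2 + Q⁵ + Q²

points. Since Q⁵ + Q² + Q/2 ≤ Q⁶ ≤ n^ε, both forms of (b) follow. This completes the proof of Theorem 1.

The construction works for any integer g with 2 ≤ g ≤ s, and the fraction of points missed in (a) is always O((log s)^a/g). By the PCP theorem and parallel repetition [18], a quasi-polynomial reduction can achieve g ≥ 2^{(log s)^{1−γ}} for any fixed γ > 0. Thus, under the assumption of [5], the fraction missed in (a) can be lowered to 2^{−(log n)^{1−γ}} for any fixed γ > 0, with (b) unchanged.

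## 3. An output-sensitive algorithm

The algorithm of [1] lowers the dimension by trying each of the n hyperplanes P·x = 0. We show that O(k) of them suffice on average, namely those violated by the solution of a random sample. The underlying observation is Clarkson's [19]: the constraints violated by the optimum of a relaxed linear program, if there are any, include one that is tight at the true optimum.

Put D = d−1. It is convenient to restate both problems in one affine form.

**FEWEST VIOLATIONS:** Given a list H of n inequalities a·y ≥ b in ℝ^D, find a point of the cube C = [−1,1]^D that violates as few of them as possible.

Any x ≠ 0 can be scaled to lie on one of the 2d facets of [−1,1]^d. So CLOSED HEMISPHERE amounts to taking the best answer among 2d instances of this problem.

For OPEN HEMISPHERE, scale each P to an integer vector, and let M be the largest absolute value of a coordinate. On each facet, replace P·x > 0 by P·x ≥ 1/(d! M^d). This does not change the optimum. Indeed, suppose a nonempty set of the strict inequalities holds at some point of a facet. Maximize t subject to P·x ≥ t for these P, with x on the facet. The maximum is positive and is attained at a vertex. By Cramer's rule it is at least 1/(d! M^d).

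Inequalities with a = 0 can be set aside, and the number of false ones added to every count.

For a flat F and a set R ⊂ H, let low(F,R) and high(F,R) be the lexicographically first and last points of F ∩ C that satisfy R. They are undefined if no such point exists. Let V(y) be the set of members of H violated by y, with V(y) empty when y is undefined.

There is always a set B ⊂ R, with |B| ≤ D+1, such that low(F,B) = low(F,R), where both sides may be undefined. To see this, consider the points of F ∩ C that precede low(F,R), or all of F ∩ C in the undefined case. They form a convex set in which no point satisfies R, and Helly's theorem supplies B. We call B a *certificate* for R.

The first lemma is a form of the sampling lemma of [19, 20].

**Lemma 3.1.** *Fix F, and let R contain each member of H independently with probability p. Then the expected size of V(low(F,R)) is at most (D+1)/p. The same holds for high(F,R).*

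*Proof.* Let E_h be the event that h ∈ V(low(F, R−{h})). It is independent of the event h ∈ R, and it occurs whenever h ∈ V(low(F,R)).

Let B be a certificate for R. If h ∈ R−B, then low(F, R−{h}) = low(F,R), so E_h does not occur. Thus E_h occurs for at most D+1 members h of R. Taking expectations gives p·Σ_h Pr(E_h) ≤ D+1. The argument for high is symmetric. □

A *round* with parameter κ ≥ 1 proceeds as follows. Put p = 1/(10Dκ), and draw independent samples R₁,…,R_D of H at rate p. Then call SEARCH(ℝ^D).

**SEARCH(F)**, for a flat F of dimension j ≥ 1:

1. Compute y = low(F,R_j). If it is undefined, return. Otherwise compute V(y), and record y with its number of violations.
2. If j > 1, call SEARCH(F ∩ ∂h) for each h ∈ V(y) whose bounding hyperplane ∂h meets F.
3. If j = 1, compute y′ = high(F,R₁) and V(y′). Record a point of the segment [y,y′] with the fewest violations, together with that number.

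In step 2 the flat F ∩ ∂h has dimension j−1, because y lies on F but not on ∂h. In step 3, every inequality outside V(y) ∪ V(y′) holds on the whole segment. So it suffices to sort the points where the other inequalities become tight, and to sweep the segment.

**Lemma 3.2.** *Let X be the set of inequalities violated by some optimal point. If none of R₁,…,R_D meets X, then the round records an optimal point.*

*Proof.* Let y\* = low(ℝ^D, H−X). This point is optimal and satisfies every R_j. We show by induction on j = dim F that SEARCH(F) records an optimal point whenever y\* ∈ F.

The point y of step 1 is defined, and it equals or precedes y\*. If y = y\*, we are done. If j = 1, then y\* ∈ [y,y′], and step 3 succeeds.

Otherwise, consider the points y\* + t(y−y\*) for 0 < t ≤ 1. They lie in C and precede y\*, so each violates a member of H−X. Since H is finite, a single h ∈ H−X is violated for arbitrarily small t. But y\* satisfies h. Hence y\* ∈ ∂h and h ∈ V(y). Step 2 therefore calls SEARCH on the flat F ∩ ∂h, which contains y\*. □

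We next count the work in a round. The calls on flats of dimension j are determined by R_{j+1},…,R_D, and so are independent of R_j. By Lemma 3.1, their expected number is O(κ^{D−j}). Thus, in expectation, a round uses

- O(κ^{D−1}) *queries*, each an evaluation of low, high or V, where the sets V(y) have total size O(κ^D); and
- O(n + κ^D log n) further operations for sampling, sorting and sweeping.

The complete algorithm first records an arbitrary point with its number of violations. It then runs rounds with κ = 1, 2, 4, …, each on all 2d facets and with fresh samples. It stops as soon as, at the end of a round, the best recorded point has at most κ violations, and it returns that point.

Let k₀ ≤ k be the true minimum, and let κ₀ be the first parameter with κ₀ ≥ k₀. The algorithm cannot stop before round κ₀. Apply Lemma 3.2 on a facet where the minimum is attained. Round κ = 2^i κ₀ fails to record an optimal point with probability at most Dpk₀ ≤ 2^{−i}/10.

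The case i = 0 shows that the answer is correct with probability at least 9/10. Moreover, round 2^i κ₀ is reached with probability at most 2^{−i(i−1)/2}. Our bounds on the cost of a round grow by only a constant factor when κ doubles. The rounds after κ₀ therefore change the expected cost by at most a constant factor.

Each query can be answered in O(n) operations, by a scan or by linear programming in fixed dimension [21]. Also

$$k^D\log n=O(n+k^D\log k),\tag{3}$$

as one sees by separating the cases k < n^{1/(2D)} and k ≥ n^{1/(2D)}. Thus, without any data structure, the expected number of operations is already O(nk^{d−2} + k^{d−1} log k).

## 4. An improved implementation of the queries

Let b = ⌊D/2⌋, so that b+1 = ⌈d/2⌉. We use the following results on halfspace range reporting.

**Fact C.** Let η > 0 be fixed, and let n ≤ μ ≤ n^b. A set of at most n inequalities in ℝ^D can be preprocessed in time O(μ^{1+η}) so that the r inequalities violated by a query point are listed in time O(nμ^{−1/b} log n + r) [22]. For D ≤ 3, a set of n inequalities can be preprocessed in expected time O(n log n) so that a query takes time O(log n + r) [23].

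These results are usually stated for points and query halfspaces. To pass to that form, divide the inequalities into 2D classes by the position and sign of their first nonzero coefficient, and scale that coefficient to ±1. An inequality is then a point of ℝ^D, and a query point y becomes a halfspace.

Fact C answers the queries V(y). Queries for low and high reduce to it by Chan's adaptation [24] of Clarkson's algorithm [19]. We give the argument in the form needed here.

Let R be one of the samples of a round. Put L = 2D and ρ = ⌈n^{1/L}⌉. Set R^{(L)} = R. For i = L,…,1, obtain R^{(i−1)} by keeping each member of R^{(i)} independently with probability 1/ρ. Preprocess each of these sets by Fact C.

**Lemma 4.1.** *For every F, the points low(F,R) and high(F,R) can be computed with O(1) reporting queries and O(1) linear programs. With probability 1 − O(n^{−D−2}), simultaneously for all F, these reports and programs have size O(ρ log n).*

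*Proof.* We compute low(F, R^{(i)} ∪ G), for an explicit list G, by recursion on i. The initial call has i = L and G empty. For i = 0, we optimize the D coordinates in turn by linear programming. For i > 0, we repeat the following step.

> Compute y = low(F, R^{(i−1)} ∪ G) recursively. If y is undefined, or violates no member of R^{(i)}, return it. Otherwise add to G the members of R^{(i)} that y violates.

The value returned is correct, since each y solves a relaxation of the problem at hand.

To bound the number of repetitions, let B be a certificate for R^{(i)} ∪ G, a set that does not change during the loop. If y satisfies B, it cannot precede low(F,B). It is then the required point, and the loop ends. Every other repetition with y defined adds a new member of B to G. So there are at most D+2 repetitions, and O((D+2)^L) = O(1) calls in all.

It remains to bound the sizes. As y ranges over ℝ^D, only O(n^D) distinct sets V(y) occur. If such a set has more than (2D+2)ρ ln n members in R^{(i)}, then R^{(i−1)} misses it with probability at most n^{−2D−2}. Each y in the loop satisfies R^{(i−1)}. So, with the stated probability, every report has size O(ρ log n), and so does every list G.

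Finally, each inequality lies in R^{(0)} with probability at most 1/n, so Pr(|R^{(0)}| ≥ t) ≤ 1/t!. Thus |R^{(0)}| = O(log n) with the stated probability as well. The computation of high is symmetric. □

A round never makes more than O(n^{D−1}) queries, and no query costs more than O(n log n). The exceptional event of Lemma 4.1 therefore contributes only O(1) to the expected time. Outside that event, the output of the reports and the linear programs of the lemma cost

O(κ^{D−1} ρ log n) = O(n + κ^D log n)

in expectation. Here we used that either κ ≥ ρ or κ^{D−1}ρ ≤ ρ^D = O(√n).

To choose μ, put W = (nκ^{D−1})^{b/(b+1)}, and let μ be the point of the interval [n, n^b] nearest to W. Preprocessing costs O((n+W)n^{bη}). If μ ≥ W, then κ^{D−1}nμ^{−1/b} ≤ W. Otherwise μ = n^b, and the same quantity equals κ^{D−1}. Hence the expected cost of a round is

O((n+W)n^{bη} + κ^D log n).

There are O(log n) rounds up to κ₀, and κ₀ ≤ 2k. Taking η < ε/b and using (3), we obtain the general bound of Theorem 2.

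For d ≤ 4 we use the second part of Fact C, and we preprocess H only once. The samples of round κ have expected size O(n/κ), so their preprocessing costs O(n log n) over all rounds. The remaining expected cost of a round is O(n + κ^D log n). The total is O(n log n + k^{d−1} log k).

Finally, let d ≥ 4 and k ≥ n^{1/3+ε}, so that n ≤ k³n^{−3ε}. Then n^{1+ε} ≤ k^{d−1}. Since 1 − 1/⌈d/2⌉ ≤ (d−1)/(d+1), we also have

$$n^{\varepsilon}(nk^{d-2})^{1-1/\lceil d/2\rceil}\;\le\;n^{\varepsilon}\big(k^{d+1}n^{-3\varepsilon}\big)^{(d-1)/(d+1)}\;\le\;k^{d-1}.$$

This completes the proof of Theorem 2.

## 5. Closing remarks

We have shown that, for arbitrary d, it is NP-hard to gain n^ε points over the trivial hemisphere. For fixed d ≥ 4, a randomized algorithm with bounded error attains the time bound of [1] with k in place of n, provided that k ≥ n^{1/3+ε}. Its error probability falls to 10^{−t} if we keep the best of t independent runs.

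Each result has a limitation. Theorem 1 uses long coordinates, whereas the reductions of [1] and [4] use bounded ones. Theorem 2 does not improve the worst case bound O(n^{d−1}) when k is proportional to n.

We leave two questions open. Does Theorem 1 remain true when the bound in (b) is exactly ⌈(n+d−1)/2⌉? And for d ≥ 5, can the last term in the bound of Theorem 2 be removed?
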